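# Tight Bounds for Greedy Decision Tree Learning on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-down greedy heuristic grows a decision tree by repeatedly querying a most influential variable. Blanc, Lange and Tan (ITCS 2020) bounded the size of its output under the uniform distribution. Soltani Moakhar et al. (ICML 2026) stated a bound for arbitrary product distributions and asked whether it is tight. We determine the worst case. Suppose the target has a tree of size $s$, depth $D$ and average depth $\Delta$, and let $d=\min\{D,\Delta/\epsilon\}$. Under every product distribution, the heuristic reaches error $\epsilon$ at size
$$\Big(\frac{e\Delta}{\epsilon d}\Big)^{O(d\,\min\{d,\ \log s\})},$$
and we prove a matching lower bound outside a few extreme parameter ranges. For fixed $\epsilon$, the earlier exponent $\Delta D$ drops to $\Delta\min\{\Delta,\log s\}$. For small $\epsilon$, our lower bound shows that the earlier statement needs a correction. Under the uniform distribution the worst case is $s^{\Theta(\log s\,\log(1/\epsilon))}$, which improves both the upper and the lower bound of Blanc et al. The analysis tolerates estimated scores and also gives a guarantee for threshold splits on real-valued features.

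## 1 Introduction

Decision trees are usually built greedily, one split at a time, as in ID3, C4.5 and CART [Qui86, Qui93, BFOS84]. The best-known theoretical learners instead search over many candidate trees [EH89, MR02, BLQT22]. This leaves a basic question: if the target has a small tree, how large can the greedy tree be?

For splitting by influence, Blanc, Lange and Tan [BLT20a] studied this question under the uniform distribution, and Soltani Moakhar, Ghahremani, Banihashem and Hajiaghayi [SGBH26] studied it under product distributions. We give upper and lower bounds that agree up to a constant in the exponent in both settings.

### 1.1 The Greedy Heuristic and Its Known Guarantees

Let $\mu=\mu_1\times\dots\times\mu_n$ be a product distribution on $\{0,1\}^n$. The influence of variable $i$ on $f$ is
$$\mathrm{Inf}_i(f)=\Pr_{x\sim\mu}[f(x)\ne f(x^{(i)})],$$
where $x^{(i)}$ is obtained from $x$ by drawing coordinate $i$ afresh. The heuristic weights the largest influence at each leaf by the probability of that leaf. It makes the best split and repeats until the error is at most $\epsilon$.

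For uniform $\mu$, [BLT20a] proved an upper bound of $s^{O(\log(s/\epsilon)\log(1/\epsilon))}$ on the output size and a lower bound of $s^{\tilde\Omega(\log s)}$. For general $\mu$, the bound stated in [SGBH26, Theorem 1.1] can be written as
$$\Big(\frac{e\Delta}{\epsilon d}\Big)^{\Delta D},\qquad d=\min\{D,\Delta/\epsilon\}.\tag{1}$$
That paper asks whether the exponent $\Delta D$ is tight, whether it can be replaced by $\Delta+D$ or by a function of $s$, and whether the analysis extends to threshold splits.

### 1.2 Our Contributions

Our main result is the following upper bound.

**Theorem 1.1 (Main Result).** *Let $\mu$ be a product distribution. Let $f:\{0,1\}^n\to\{\pm1\}$ be computed by a tree of size $s\ge2$, depth $D$ and average depth $\Delta$. For $\epsilon\in(0,1/2)$ and $d=\min\{D,\Delta/\epsilon\}$, Algorithm 1 returns an $\epsilon$-approximation of $f$ of size at most*
$$\Big(\frac{e\Delta}{\epsilon d}\Big)^{384\,d\,\min\{d,\ \log s\}}.$$

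Call a tree *greedy for $f$* if every internal node queries a most influential variable of its subfunction. Our lower bounds hold for all greedy trees. They therefore survive any tie-breaking rule, any order of splitting leaves, and any pruning that replaces subtrees by leaves.

**Theorem 1.2 (Matching Lower Bound).** *There are constants $c,C>0$ with the following property. Let $2\le\Delta\le D$, $\epsilon\le1/16$ and $d=\min\{D,\Delta/\epsilon\}\ge C$. Assume that*
$$C\log d\,\log\log d\le\log s\le D\qquad\text{and}\qquad\log(1/\epsilon)\le s^{1/128}.$$
*Then there are a product distribution and a target with a tree of size at most $s$, depth at most $D$ and average depth at most $\Delta$, for which every greedy tree of error at most $\epsilon$ has size at least $\big(\frac{e\Delta}{\epsilon d}\big)^{c\,d\min\{d,\log s\}}$.*

The logarithm of the worst-case size thus has three regimes.

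| Accuracy | Stated in (1) | True order |
|---|---|---|
| $\epsilon\ge\Delta/\log s$ | $\Delta D$ | $\Delta^2/\epsilon^2$ |
| $\Delta/D\le\epsilon\le\Delta/\log s$ | $\Delta D$ | $(\Delta/\epsilon)\log s$ |
| $\epsilon\le\Delta/D$ | $\Delta D\log\frac{e\Delta}{\epsilon D}$ | $D\log s\,\log\frac{e\Delta}{\epsilon D}$ |

For fixed $\epsilon$ the order is $\Delta\min\{\Delta,\log s\}$. The maximum depth disappears, but an exponent of $\Delta+D$ is impossible. There is also no useful bound in $s$ alone: under biased distributions, greedy trees can need $2^{\Omega(s)}$ leaves for constant error (Appendix B.1).

**A correction.** Our exponent exceeds that of (1) for some parameters, and this is unavoidable, because (1) is false as stated. Appendix B.2 gives a short counterexample. The proof in [SGBH26] assumes that restricting a tree cannot increase its average depth, which holds only on average. The natural repair replaces $\Delta$ by the largest average depth $\Delta^*$ of a restriction. Theorem 4.1 below implies the repaired bound as well, up to the constant in the exponent.

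For the uniform distribution we close the gap left in [BLT20a].

**Theorem 1.3 (Uniform Distribution).** *For every size-$s$ target and $\epsilon\in(0,1/2)$, the output of Algorithm 1 under the uniform distribution has size $s^{O(\log s\,\log(1/\epsilon))}$. For all large $s$ and all $2^{-\sqrt s}\le\epsilon\le1/16$, some target of size at most $s$ forces every greedy tree of error at most $\epsilon$ to have size $s^{\Omega(\log s\,\log(1/\epsilon))}$.*

*More generally, if every marginal of $\mu$ has entropy at least $\eta$ bits, the output has size $s^{O(\log s\,\log(1/\epsilon)/\eta)}$, whatever the depth of the target.*

For each $s$, our upper bound is polynomial in $1/\epsilon$, whereas that of [BLT20a] is quasi-polynomial. The two agree when $\epsilon\ge1/\mathrm{poly}(s)$. Our lower bound removes the loss hidden in $\tilde\Omega$ and shows that the factor $\log(1/\epsilon)$ in the exponent is necessary.

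Finally, Theorem 5.1 gives size $(1/\epsilon)^{O(D^2)}$ for threshold splits under every product distribution on $\mathbb R^n$.

### 1.3 Broader Context

These results concern the greedy heuristic itself. Other algorithms are faster. Ehrenfeucht and Haussler [EH89] learn size-$s$ trees under any distribution in time $n^{O(\log s)}$. Blanc, Lange, Qiao and Tan [BLQT22] learn them properly under the uniform distribution, with queries, in almost polynomial time, by trying several influential variables at each node. Our bounds measure the cost of trying only one.

## 2 Related Works

**Upper bounds.** Kearns and Mansour [KM99] analyzed top-down induction by summing the progress of successive splits. The cost function below is due to [BLT20a] and was carried to product distributions in [SGBH26]. Bounding total influence through variance and size also follows [BLT20a]. The bound on average depth by size and entropy is due to O'Donnell and Servedio [OS07]. To these we add an averaged use of the inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05], and a second potential built from fractional powers of leaf probabilities.

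**Lower bounds.** The idea of making the heuristic read many parities, by hiding which one matters behind less influential variables, comes from [BLT20a]. Our selector for the uniform distribution adapts the coalescing paths of Benjamini, Schramm and Wilson [BSW05], with a width that grows over time. The main new step is a hierarchy of gates that makes the heuristic repeat this work $\Theta(\log(1/\epsilon))$ times along one path, at little cost in the depth of the target.

**Real-valued features.** Blanc, Lange and Tan [BLT20b] analyze impurity-based threshold splits for monotone targets. Theorem 5.1 concerns influence-based splits and needs no monotonicity.

## 3 Preliminaries

**Setting.** Logarithms are to base 2, except for $\ln$. Every marginal gives both values positive probability, since constant coordinates can be deleted. No path of a Boolean tree repeats a variable. We fix a nonconstant $f$ and a tree $T$ for it with $s$ leaves, depth $D$ and average depth $\Delta$.

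**Notation.** A *cell* $v$ is a subcube, and we identify a node with the cell of inputs that reach it. Write $p_v=\mu(v)$. Let $f_v$ be the restriction of $f$ to $v$, taken under $\mu(\cdot\mid v)$, and let $a_v\le1/2$ be the probability of its less likely value.

Let $\Delta_v$ be the expected number of variables not fixed by $v$ that $T$ reads on $x\sim\mu(\cdot\mid v)$, and put $\Delta^*=\max_v\Delta_v$. Then $1\le\Delta\le\Delta^*\le D<s\le 2^D$. Every partition into cells satisfies
$$\sum_vp_v\Delta_v\le\Delta.\tag{2}$$

A *bare tree* $T^\circ$ has unlabeled leaves. With sums over its leaves, define
$$E(T^\circ)=\sum_vp_va_v,\qquad \mathrm{cost}(T^\circ)=\sum_vp_v\sum_i\mathrm{Inf}_i(f_v),\qquad \mathrm{Score}(v)=p_v\max_i\mathrm{Inf}_i(f_v).$$
Thus $E(T^\circ)$ is the error of the majority labeling.

We use one external result, which is [OSSS05, Theorem 3.1] for the discrete metric.

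**Lemma 3.1 (OSSS Inequality).** *Let $g$ be a function on a finite product probability space that takes two values, with probabilities $\pi$ and $1-\pi$. If a decision tree computes $g$ and reads coordinate $i$ with probability $\delta_i$, then $2\pi(1-\pi)\le\sum_i\delta_i\,\mathrm{Inf}_i(g)$.*

In particular, if $a_v>0$ then
$$\max_i\mathrm{Inf}_i(f_v)\ge a_v/\Delta_v\ge a_v/\Delta^*.\tag{3}$$

## 4 Main Theoretical Results

We state the algorithm and a sharper form of Theorem 1.1, prove it through a sequence of lemmas, and then turn to the lower bounds.

### 4.1 The Top-Down Greedy Algorithm

> **Algorithm 1: BuildTopDownDT$(f,\epsilon)$, from [BLT20a].**
> 1. Let $T^\circ$ be a single leaf.
> 2. While $E(T^\circ)>\epsilon$, choose a leaf $v$ and a variable $i$ maximizing $p_v\,\mathrm{Inf}_i(f_v)$, and split $v$ on $x_i$.
> 3. Return $T^\circ$ with majority labels.

For $\alpha\in(0,1]$, an *$\alpha$-greedy run at accuracy $\epsilon$* is a sequence of splits starting from a single leaf. Each split must be made while $E(T^\circ)>\epsilon$, and must have $p_v\,\mathrm{Inf}_i(f_v)$ at least $\alpha$ times the maximum. Algorithm 1 is the case $\alpha=1$.

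### 4.2 A Refined Guarantee for Product Distributions

**Theorem 4.1 (Refined Upper Bound).** *Let*
$$d_*=\min\{\Delta^*,\Delta/\epsilon\},\qquad\lambda=\min\{\log s,\Delta/\epsilon\},\qquad\rho=\frac{\Delta}{\epsilon\max\{d_*,\lambda\}}\in[1,1/\epsilon].$$
*Every $\alpha$-greedy run at accuracy $\epsilon$ produces at most $(e\rho)^{384\,d_*\lambda/\alpha}$ leaves.*

### 4.3 Proof of the Main Theorem

For $\epsilon\ge s^{-2}$ we track the cost (Lemmas 4.3–4.5). For smaller $\epsilon$ the cost can exceed the error by a factor of order $\log(1/\epsilon)$, so we use a different potential (Lemmas 4.6 and 4.7). Both arguments charge influence to the leaves of $T$.

Fix a cell $v$ and a label $b$. Let $\mathcal L_b$ be the set of leaves $\ell$ of $T$ with label $b$ and $u_\ell:=\mu(\ell\mid v)>0$. For a variable $i$ that is free in $v$, put $\xi_{\ell,i}=1-\mu_i(c)$ if $\ell$ fixes $x_i=c$, and $\xi_{\ell,i}=0$ otherwise.

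**Lemma 4.2 (Influence Charged to One Label).** *For either label $b$, we have $\mathrm{Inf}_i(f_v)\le2\sum_{\ell\in\mathcal L_b}u_\ell\,\xi_{\ell,i}$.*

*Proof.* The pair $(x,x^{(i)})$ is exchangeable, so $\mathrm{Inf}_i(f_v)=2\Pr[f(x)=b\ne f(x^{(i)})]$. On this event, $x$ lies in some $\ell\in\mathcal L_b$ and $x^{(i)}$ does not. ∎

The next lemma compares cost with error and records the effect of a split.

**Lemma 4.3 (Properties of the Cost).** *Splitting $v$ on $x_i$ lowers the cost by $p_v\,\mathrm{Inf}_i(f_v)$. A bare tree with error $E>0$ has cost at most $\min\{\Delta,\ 2E\ln(s/E)\}$.*

*Proof.* After the split, variable $i$ has no influence in either child. The influence of every other variable in $v$ is the weighted average of its influences in the children. This proves the first claim.

The influence of a variable is at most the probability that it is read, so the cost is at most $\Delta$ by (2). Next, $\sum_i\xi_{\ell,i}\le\ln(1/u_\ell)$, because $1-t\le\ln(1/t)$. Lemma 4.2 for the minority label gives
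$$\sum_i\mathrm{Inf}_i(f_v)\le2\sum_{\ell\in\mathcal L_b}u_\ell\ln(1/u_\ell)\le2a_v\ln(s/a_v).$$
Average over $v$ and use the concavity of $a\ln(s/a)$. ∎

We now bound the scores from below without assuming $\Delta_v\le\Delta$.

**Lemma 4.4 (Score Lower Bound).** *A bare tree with error $E$ satisfies $\sum_v\mathrm{Score}(v)\ge\varphi(E)$, where $\varphi(u)=\max\{u/\Delta^*,\,u^2/\Delta\}$.*

*Proof.* Sum over the leaves with $a_v>0$. By (3), $\sum_v\mathrm{Score}(v)\ge\sum_vp_va_v/\Delta_v\ge E/\Delta^*$. By Cauchy–Schwarz and (2),
$$E^2\le\Big(\sum_v\frac{p_va_v}{\Delta_v}\Big)\Big(\sum_vp_va_v\Delta_v\Big)\le\Delta\sum_v\mathrm{Score}(v).\qquad∎$$

**Lemma 4.5 (Moderate Accuracy).** *If $\epsilon\ge s^{-2}$, an $\alpha$-greedy run produces at most $(e\rho)^{10d_*\lambda/\alpha}$ leaves.*

*Proof.* Suppose the run makes $J$ splits. Let $C_j$ and $E_j$ be the cost and error when there are $j$ leaves. For $j\le J$ we have $E_j>\epsilon$, so Lemma 4.3 gives
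$$C_j\le E_j\min\{\Delta/\epsilon,\ 6\ln s\}\le5\lambda E_j.$$
The largest score is at least the average score. Hence
$$C_j-C_{j+1}\ge\frac\alpha j\,\varphi\big(\max\{\epsilon,\,C_j/(5\lambda)\}\big).$$
Since $\varphi$ is increasing and $C_1\le\Delta$, summing over $j$ gives
$$\alpha\ln(J+1)\le\int_0^\Delta\frac{dt}{\varphi(\max\{\epsilon,t/(5\lambda)\})}\le5\lambda\int_0^{\Delta/\lambda}\frac{du}{\varphi(\max\{\epsilon,u\})}.$$

For $u\ge\epsilon$ we have $1/\varphi(u)\le\min\{d_*/u,\Delta/u^2\}$. In the last integral, $[0,\epsilon]$ contributes at most $d_*$, and $[\epsilon,\epsilon\rho]$ contributes at most $d_*\ln\rho$. The remaining interval is nonempty only if $\epsilon\rho=\Delta/d_*$, and then it contributes at most $d_*$. Therefore $\alpha\ln(J+1)\le5\lambda d_*(2+\ln\rho)$. ∎

For high accuracy, set $\gamma=1/(4\log s)$ and $\beta=\alpha\gamma/(48\Delta^*)$. Define
$$\Phi_b(v)=\sum_{\ell\in\mathcal L_b}u_\ell^{1-\gamma},\qquad\Phi(v)=\min_b\Phi_b(v),\qquad\Psi(T^\circ)=\sum_vp_v^{1-\beta}\,\Phi(v).$$
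Writing $y_b=\Pr[f_v=b]$, subadditivity and concavity give
$$y_b^{1-\gamma}\le\Phi_b(v)\le s^\gamma y_b^{1-\gamma}\le2y_b^{1-\gamma}.\tag{4}$$
The exponent $1-\beta$ makes every split add a little to $\Psi$. The next lemma shows that a greedy split removes more than it adds.

**Lemma 4.6 (Potential Reduction per Step).** *In an $\alpha$-greedy run, splitting $v$ on $x_i$ lowers $\Psi$ by at least $\frac\gamma8\,p_v\,\mathrm{Inf}_i(f_v)$.*

*Proof.* Write $I=\mathrm{Inf}_i(f_v)$. By (3), $I\ge\alpha a_v/\Delta^*$. Let the children $v_0,v_1$ have conditional probabilities $\nu_0,\nu_1$, and choose $b$ with $\Phi_b(v)=\Phi(v)$. Compare $\sum_c\nu_c^{1-\beta}\Phi_b(v_c)$ with $\Phi_b(v)$, one leaf $\ell$ at a time.

- If $\ell$ fixes $x_i=c$, its term is multiplied by $\nu_c^{\gamma-\beta}\le1-(\gamma-\beta)(1-\nu_c)$.
- Otherwise its term is multiplied by $\nu_0^{1-\beta}+\nu_1^{1-\beta}\le2^\beta\le1+\beta$.

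In both cases the multiplier is at most
$$1+\beta-\tfrac\gamma2\,\xi_{\ell,i}.\tag{5}$$
Since $u_\ell^{1-\gamma}\ge y_b^{-\gamma}u_\ell$, Lemma 4.2 gives
$$\sum_c\nu_c^{1-\beta}\Phi(v_c)\le\Phi(v)+\beta\Phi(v)-\tfrac\gamma4\,y_b^{-\gamma}I.$$
By (4) and the choice of $b$, we have $y_b^{1-\gamma}\le2a_v^{1-\gamma}$. As $\gamma\le1/4$, this implies $y_b\le3a_v$. Hence
$$\beta\Phi(v)\le6\beta a_v\,y_b^{-\gamma}\le\tfrac\gamma8\,y_b^{-\gamma}I.$$
So $\Psi$ drops by at least $\frac\gamma8p_v^{1-\beta}y_b^{-\gamma}I\ge\frac\gamma8p_vI$. ∎

While $\Psi$ is bounded, the error cannot be spread thinly over many leaves.

**Lemma 4.7 (High Accuracy).** *An $\alpha$-greedy run produces at most $(4/\epsilon)^{1/\beta}$ leaves.*

*Proof.* Initially $\Psi\le2$, and $\Psi$ never increases. By (4) and $\beta\le\gamma$, we have $\sum_v(p_va_v)^{1-\beta}\le\Psi\le2$. So before each split,
$$\epsilon<\sum_vp_va_v\le2\max_v(p_va_v)^\beta.$$
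By (3), some leaf has score at least $(\epsilon/2)^{1/\beta}/\Delta^*$. Each split therefore lowers $\Psi$ by at least $6\beta(\epsilon/2)^{1/\beta}$. The number of leaves is at most $1+(2/\epsilon)^{1/\beta}/(3\beta)\le(4/\epsilon)^{1/\beta}$. ∎

*Proof of Theorem 4.1.* If $\epsilon\ge s^{-2}$, use Lemma 4.5. Otherwise $d_*=\Delta^*$, $\lambda=\log s$ and $\rho\ge1/(\epsilon s)\ge\epsilon^{-1/2}$. Then $4/\epsilon\le(e\rho)^2$ and $1/\beta=192d_*\lambda/\alpha$, so Lemma 4.7 gives the bound. ∎

*Proof of Theorem 1.1.* The function $xy\ln\frac{e\Delta}{\epsilon\max\{x,y\}}$ is nondecreasing in each of $x,y\in(0,\Delta/\epsilon]$. We have $d_*\le d$ and $\lambda=\min\{d,\log s\}$. So we may raise $d_*$ to $d$ in Theorem 4.1. ∎

Raising $\lambda$ to $d$ instead gives $(e\Delta/(\epsilon d))^{O(\Delta^*D)}$, which implies the repaired form of (1) up to the constant in the exponent.

### 4.4 Proof of the Lower Bounds

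Both lower bounds come from one construction.

**Lemma 4.8 (Hard Instances).** *There is a constant $C_0\ge4$ such that the following holds for all powers of two $M\ge4$ and $K\ge1$, and all integers $k\ge1$. There is a function $F$ for which every greedy tree of error at most $2^{-C_0(K-1)}/16$ has size at least*
$$2^{KMk/2-C_0(K-1)-1}.$$
*It can be realized in either of two ways.*

*(a) Under a product distribution, with a tree of depth at most $9M+k+\log K$ and size at most $K2^kM^{O(\log\log M)}$.*

*(b) Under the uniform distribution, with a tree of size at most $K2^{k+O(M)}$.*

*Proof sketch; the full proof is in Appendix A.1–A.3.* A *block* uses variables of low influence to select one of $M$ parities of length $k$. The target tree reads one parity, while a greedy tree reads all $M$.

We place $K$ blocks at the leaves of a binary tree of *gates*. Each gate rarely points right, and its variables are too weak to be queried before all parities on its left have been read. With probability $2^{-O(K)}$, a greedy path works through all $K$ blocks while its conditional error stays large. The gates become rapidly cheaper with height, so in version (a) they add only $O(M+\log K)$ to the depth. ∎

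To reduce the average depth, we put the hard function behind a rare event.

**Lemma 4.9 (Dilution).** *Let $Z$ be a conjunction of new variables with $\Pr[Z]=\theta$. Let $f=F$ on $Z$ and $f=1$ elsewhere. A greedy tree for $f$ of error at most $\epsilon$ restricts on $Z$ to a greedy tree for $F$ of error at most $\epsilon/\theta$ and no greater size.*

*Proof.* At a node $v$ that meets $Z$, every variable of $F$ satisfies $\mathrm{Inf}_i(f_v)=\Pr[Z\mid v]\,\mathrm{Inf}_i(F_v)$. So the restricted tree is greedy. Conditioning on $Z$ multiplies the error by at most $1/\theta$. ∎

For $\epsilon'\le1/16$, let $K(\epsilon')$ be the largest power of two $K$ with $2^{-C_0(K-1)}/16\ge\epsilon'$. Then $K(1/16)=1$ and
$$\frac{\log(1/\epsilon')}{2C_0}\le K(\epsilon')\le\log(1/\epsilon').\tag{6}$$
When $Mk\ge4C_0$, the lower bound in Lemma 4.8 is at least $2^{KMk/4}$.

*Proof of Theorem 1.2.* Put
$$d'=\min\{D,\Delta/(16\epsilon)\},\qquad\theta=\Delta/d',\qquad\epsilon'=\epsilon/\theta.$$
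Then $d/16\le d'\le d$, $\theta\le1$ and $\epsilon\le\epsilon'\le1/16$. Let $\lambda=\min\{d,\log s\}$. Take $F$ from Lemma 4.8(a), with $K=K(\epsilon')$, $k=\lfloor\lambda/128\rfloor$, and $M$ the largest power of two that is at most $d/576$.

We first check that $\log K\le\lambda/128$. If $d'=\Delta/(16\epsilon)$, then $K=1$. Otherwise $d'=d=D$, so $\lambda=\log s$, and $K\le\log(1/\epsilon)\le s^{1/128}$.

It follows that $F$ has depth at most $d/64+d/128+d/128\le d'/2$. Its size is at most $s^{1/64}d^{O(\log\log d)}$, which is at most $s-1$ when $C$ is large.

Dilute $F$ with one bit of probability $\theta$, or leave it unchanged if $\theta=1$. The resulting tree has size at most $s$, depth at most $D$, and average depth at most $1+\theta d'/2\le\Delta$. By Lemmas 4.8 and 4.9, every greedy tree of error at most $\epsilon$ has size at least $2^{KMk/4}$. Finally, $Mk=\Omega(d\lambda)$ and $\log(1/\epsilon')\ge\max\{4,\log\frac{\Delta}{\epsilon d}\}$, so (6) gives the stated bound. ∎

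*Proof of Theorem 1.3.* Suppose every marginal has entropy at least $\eta$. By the chain rule, the leaf of $T$ reached under $\mu(\cdot\mid v)$ has entropy at least $\eta\Delta_v$. This entropy is at most $\log s$, so $\Delta^*\le(\log s)/\eta$. Theorem 4.1 now gives both upper bounds.

For the lower bound, use Lemma 4.8(b) with $K=K(\epsilon)\le\sqrt s$ and $k=\lfloor\frac14\log s\rfloor$. Choose $M=\Theta(\log s)$ small enough that the factor $2^{O(M)}$ is at most $s^{1/4}$. The target has size at most $s$, and $KMk=\Omega(\log^2s\,\log(1/\epsilon))$. ∎

## 5 Algorithmic Implications

### 5.1 Estimated Scores

Theorem 4.1 allows approximate maximization, so it applies to the parameter-free sampling scheme of [SGBH26]. We recall the scheme with fresh samples at each step and failure probability $\delta$.

When the tree has $j$ leaves, $O(\epsilon^{-2}(j+\log(j/\delta)))$ samples estimate the errors of all $2^j$ labelings to within $\epsilon/4$. Stop if some labeling has empirical error at most $3\epsilon/4$, since its true error is then at most $\epsilon$.

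Otherwise $E(T^\circ)>\epsilon/2$, and by Lemma 4.4 the largest score $t$ is at least $\epsilon/(2jn)$. Draw $O(jn\epsilon^{-1}\log(jn/\delta))$ pairs $(x,x^{(i)})$ for each $i$. By Chernoff bounds, the best split has empirical score above $t/2$, and every split of score below $t/4$ has empirical score below $t/2$.

These sample sizes make step $j$ fail with probability at most $\delta/(2j^2)$. So with probability at least $1-\delta$, choosing the empirical maximizer gives a $\frac14$-greedy run at accuracy $\epsilon/2$.

### 5.2 Real-Valued Features and Threshold Splits

Let $\mu$ be any product distribution on $\mathbb R^n$. Trees may now ask whether $x_i\le\theta$ or whether $x_i<\theta$, and may revisit a coordinate. Cells are boxes of positive probability. For a query $Q$ on coordinate $i$, define under $\mu(\cdot\mid v)$
$$\mathrm{Inf}_Q(f_v)=\Pr\big[f(x)\ne f(x^{(i)})\text{ and }Q(x)\ne Q(x^{(i)})\big].$$
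An $\alpha$-greedy run picks a pair $(v,Q)$ with $p_v\,\mathrm{Inf}_Q(f_v)$ at least $\alpha$ times the supremum. On Boolean features this is the earlier definition.

**Theorem 5.1 (Threshold Splits).** *If $f$ is computed by a threshold tree of depth $D$, every $\alpha$-greedy run at accuracy $\epsilon$ produces at most $(4/\epsilon)^{768D^2/\alpha}$ leaves.*

*Proof sketch; the full proof is in Appendix A.4.* A split at a median captures a quarter of the influence of a coordinate. A split need not coincide with a threshold of the target, so we modify $\Phi$ to count as well the faces of each target leaf that still cut the cell. ∎

Theorem 1.2 with $\Delta=D=\log s$ shows that the order $D^2$ of the exponent is optimal, already for Boolean features.

## 6 Conclusion

We have determined the worst-case size of greedy trees on product spaces in terms of size, depth, average depth and accuracy, up to a constant in the exponent. At fixed accuracy the exponent is $\Delta\min\{\Delta,\log s\}$. Under the uniform distribution the worst case is $s^{\Theta(\log s\,\log(1/\epsilon))}$.

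## 7 Limitations

The upper bounds hold for all parameters. Theorem 1.2 does not cover $d$ larger than $s^{\Theta(1/\log\log s)}$, or accuracy exponentially small in a power of $s$. We have not optimized constants. All results concern splitting by influence, which for general targets differs from the impurity criteria of ID3 and CART.

## 8 Future Directions

Two questions remain. Is the dependence on $\epsilon$ in Theorem 1.1 tight when $d$ is polynomial in $s$? Can $D^2$ in Theorem 5.1 be replaced by $D\log s$, as it can for Boolean features?

## Appendix Roadmap

Appendix A proves Lemma 4.8 and Theorem 5.1. Appendix B gives two worked examples, including the counterexample to (1).

## A Omitted Proofs

### A.1 Selectors, Blocks and Gates

Let $2\le M\le m$ be powers of two. An *$(M,m)$-selector* is a decision tree whose output is uniform on $M$ values, and on which every variable has influence at most $1/m$.

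**Lemma A.1 (Selectors).** *Under a suitable product distribution there is an $(M,m)$-selector of size $2m$ and depth $2m-1$. Under the uniform distribution there is one of depth at most $16m$.*

*Proof.* For the first, let $N=2m$ and take bits $z_1,\dots,z_{N-1}$ with $\Pr[z_t=1]=1/(N-t+1)$. Find the first $t$ with $z_t=1$, taking $t=N$ if there is none, and output $t\bmod M$. The index $t$ is uniform. The bit $z_t$ is read with probability $(N-t+1)/N$, so its influence is at most $2/N$.

For the second, write $m=2^J$. The tree works in stages $j=0,\dots,J$, and stage $j$ has $2^{j+3}$ steps. At a step $t$ of stage $j$ it reads the variable $x_{t,w}$, where the *window* $w$ is the string of its last $j$ answers. It outputs its last $\log M$ answers. The answers are independent fair bits, so the output is uniform. The depth is less than $16m$.

A variable of stage $j$ is read with probability $2^{-j}$. Suppose it is read, and compare the two runs given by its two values. At each later step, the runs read the same variable if their windows agree, and distinct fresh variables otherwise. So, given the past, their answers agree with probability at least $1/2$.

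If the answers agree $j'+1$ times in a row within a stage $j'>j$, they agree from then on, because the window grows by at most one position per step. The outputs then agree. The expected wait for $j'+1$ consecutive heads of a fair coin is $2^{j'+2}-2$. By Markov's inequality, each later stage contains such a stretch with conditional probability at least $1/2$. The influence is therefore at most $2^{-j}2^{-(J-j)}=1/m$. ∎

From now on $M$, $K$ and $k$ are as in Lemma 4.8, and $\sigma=1/(2M)$. Version (a) uses the first kind of selector and version (b) the second.

**Blocks.** A block consists of an $(M,4M)$-selector and $M$ disjoint groups of $k$ fair bits, called *parity variables*. It outputs the $\pm1$ parity of the selected group. As long as no selector variable is fixed, every free parity variable has influence exactly $\sigma$ on the block, and every selector variable has influence at most $\sigma/2$.

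**Gates.** Let $R$ be an integer constant such that $\sum_{r\ge R}(2^{-r}+256\,r\,2^{-r/3})\le1/2$. Put $r_0=0$, $r_1=R$, $r_{h+1}=\lceil3r_h/2\rceil$ for $h\ge1$, and $q_h=2^{-r_h}$. For $h\ge1$ define
$$\kappa_h=\frac{q_h}{q_{h-1}},\qquad m_h=\max\{1,16M\kappa_h\},\qquad\eta_h=\begin{cases}128\,r_h\kappa_h&\text{if }m_h>1,\\0&\text{if }m_h=1.\end{cases}$$
Each $m_h$ is a power of two. Since $\kappa_h\le2^{-r_h/3}$,
$$\sum_{h\ge1}(q_h+2\eta_h)\le\sum_{h\ge1}(q_h+256\,r_h\kappa_h)\le\tfrac12.\tag{7}$$
Also, $m_h>1$ forces $r_h<3\log(16M)$, and hence $h=O(\log\log M)$.

A *gate of level $h$* is the following $\{0,1\}$-valued function.

- In version (a), it is the OR of $m_h$ identically distributed bits, biased so that the OR equals 1 with probability $q_h$.
- In version (b), it is the AND of $r_h$ independent $(2,m_h)$-selectors, or of $r_h$ fair bits if $m_h=1$.

In both versions its depth is at most $16r_hm_h$.

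**Lemma A.2 (Gate Influences).** *A gate of level $h$ equals 1 with probability $q_h$, and has the following properties.*

*(G1) Every variable has influence at most $\sigma q_{h-1}/4$ on the unrestricted gate.*

*(G2) In any cell where the gate equals 1 with probability $\pi\in(0,1-\eta_h)$, some variable has influence greater than $2\sigma\pi$ on it.*

*Proof.* In version (a), a bit of bias $p$ has influence $2p(1-p)^{m_h}$. This is at most $2q_h/m_h$, since $m_hp(1-p)^{m_h-1}\le q_h$. In version (b), every influence is at most $2^{-(r_h-1)}/m_h=2q_h/m_h$. Now $2q_h/m_h\le q_{h-1}/(8M)$, which is (G1).

If $m_h>1$, the depth is at most $\eta_h/\sigma$. Lemma 3.1 then gives an influence of at least $2\pi(1-\pi)\sigma/\eta_h>2\sigma\pi$. If $m_h=1$, the gate is a conjunction of fair bits or a single bit of bias at most $1/2$. Each free variable then has influence at least $\pi>2\sigma\pi$. ∎

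### A.2 The Hard Function

A *skeleton* is a binary tree with a block at each of its $K$ leaves and a gate at each internal node, all on disjoint variables. To evaluate $F$, start at the root, go left when the gate is 0 and right when it is 1, and output the value of the block reached.

In the *complete* skeleton of height $H$, a gate at height $h$ has level $h$. Version (a) uses the complete skeleton with $H=\log K$.

For version (b), let $H_0$ be the largest $h$ with $m_h>1$, or 0 if there is none. If $K\le2^{H_0}$, use the complete skeleton. Otherwise join $K/2^{H_0}$ complete skeletons of height $H_0$ into a list, using gates of level $H_0+1$. Each of these gates has one complete skeleton on its left and the rest of the list on its right.

All these skeletons have three properties.

- **(S1)** Every gate in the left subtree of a gate has a lower level than that gate.
- **(S2)** A level with $\eta_h>0$ occurs at most once on any downward path.
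- **(S3)** At most $2K2^{-h}$ gates have level $h$.

In version (a), (7) shows that the natural tree for $F$ has depth at most
$$8M+k+\sum_{h\le H}m_h\le9M+k+\log K.$$
Its size is $8M2^k\prod_{h\le H}(m_h+1)$. This is at most $K2^kM^{O(\log\log M)}$, because $m_h\le M$ and only $O(\log\log M)$ levels have $m_h>1$.

In version (b), a complete skeleton of height at most $H_0$ gives depth at most
$$64M+k+\sum_{h\le H_0}16r_h(1+16M\kappa_h)=k+O(M).$$
Each list gate is a conjunction of $r_{H_0+1}=O(\log M)$ bits, and only one of its leaves continues down the list. So the total size is at most $K2^{k+O(M)}$.

### A.3 Proof of Lemma 4.8 (Hard Instances)

It remains to prove the lower bound. Let $G$ be a greedy tree for $F$. Extend it greedily until every path queries every variable, and follow the path of a random input.

**Notation along the path.** For a gate $g$, write $q_g$ and $\eta_g$ for the parameters of its level, and $\pi_g$ for the current conditional probability that it equals 1. For a skeleton node $u$, let $w_u$ be the current conditional probability that the evaluation of $F$ reaches $u$.

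A part of the construction is *untouched* if none of its variables has been queried. A block is *unfinished* if it has a free parity variable. A gate is *closed* until the first time that $\pi_g\ge1-\eta_g$, and *open* from then on. By (7), all gates start closed. A gate *fails* if it is closed and $\pi_g\le q_g/2$, or if it is open and $\pi_g<1-2\eta_g$.

Stop as soon as a gate fails or $Mk/2$ parity variables of the rightmost block have been queried. Call the stopping node *good* if no gate has failed.

Since the parts use disjoint variables, the influence on $F$ of a variable in the subtree of $u$ is $w_u$ times its influence on the function computed at $u$. An untouched subtree computes an unbiased function, all of whose influences are at most $\sigma$. So if the right subtree of $g$ is untouched, the two subtrees of $g$ disagree with probability exactly $1/2$. In that case each variable $i$ of $g$ satisfies
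$$\mathrm{Inf}_i(F)=\tfrac12\,w_g\,\mathrm{Inf}_i(g)\tag{8}$$
in the current cell.

**Lemma A.3 (Order of Queries).** *The following hold up to and including the stopping node.*

1. *The selector of every unfinished block is untouched.*
2. *The right subtree of every closed gate is untouched.*
3. *Every gate with an unfinished block in its left subtree is untouched.*

*Proof.* All three hold at the root. Assume they hold at a node before the stopping node. The sets of unfinished blocks and of closed gates can only shrink. It therefore suffices to show that the next queried variable lies in none of the protected parts.

No gate has failed, so every $\pi_g$ is positive. The rightmost block is unfinished, so by (1) its free parity variables have positive influence. Hence the next queried variable has positive influence, and we may ignore parts with $w_u=0$.

*Part 1.* In an unfinished block $B$, a free parity variable has influence $w_B\sigma$. A selector variable has influence at most $w_B\sigma/2$.

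*Part 2.* Let $g$ be closed. Every variable in its right subtree has influence at most $w_g\pi_g\sigma$. By (G2) and (8),
$$\text{some variable of }g\text{ has influence greater than }w_g\pi_g\sigma.\tag{9}$$

*Part 3.* Let $g$ have level $h$ and an unfinished block $B$ in its left subtree. By (G1), the variables of $g$ have influence at most $w_g\sigma q_{h-1}/4$. Follow the skeleton path from $g$ to $B$. Let $u$ be the first closed gate at which this path turns right, or let $u=B$ if there is none.

Before $u$, each left turn is at a gate $g'$ that is untouched by the inductive hypothesis, so the turn has probability $1-q_{g'}$. These gates have distinct levels by (S1). Each right turn is at an open gate $g'$, so it has probability at least $1-2\eta_{g'}$. By (S2) and (7), $w_u\ge w_g/2$.

If $u=B$, a free parity variable of $B$ has influence at least $w_g\sigma/2$. If $u$ is a closed gate, its level is below $h$ and it has not failed, so $\pi_u>q_{h-1}/2$. By (9), one of its variables has influence greater than $w_g\sigma q_{h-1}/4$. In either case, no variable of $g$ is most influential. ∎

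Good stopping nodes are deep and still carry constant error.

**Lemma A.4 (Good Nodes).** *Every good node $v$ has $p_v\le2^{-KMk/2}$ and $a_v\ge1/8$.*

*Proof.* The rightmost block has been touched. By part 2 of Lemma A.3, every gate above it is open, and hence touched. By part 3, all other blocks are finished. So $v$ fixes at least $KMk/2$ fair bits.

By (S2) and (7), the rightmost block is reached with conditional probability at least $1/2$. Its selector is untouched, and at least half of its groups contain a free bit. Thus with conditional probability at least $1/4$, the output is a parity that is still unbiased. ∎

**Lemma A.5 (Probability of a Good Stop).** *With $C_0=8R+12$, the stopping node is good with probability at least $P=2^{-C_0(K-1)}$.*

*Proof.* For each gate define $Y_g\in[0,1]$ by
$$Y_g=\begin{cases}0&\text{if }g\text{ has failed},\\[2pt] \tfrac12(\pi_g-q_g/2)&\text{if }g\text{ is closed and has not failed},\\[2pt] 1-\dfrac{1-\pi_g}{2\eta_g}&\text{if }g\text{ is open and has not failed}.\end{cases}$$
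If $\eta_g=0$, an open gate has $\pi_g=1$ forever, and we read the last line as 1.

A query changes at most one $\pi_g$, and preserves its conditional expectation. The formula for $Y_g$ in force before the query is affine in $\pi_g$. A change of status can only raise $Y_g$ above that formula. Indeed, on failure the old formula is at most 0. On opening, the old formula is at most $1/2$ and the new one is at least $1/2$.

Therefore $\prod_gY_g$ is a submartingale up to the bounded stopping time. At that time it is at most the indicator of a good stop. So a good stop has probability at least the initial value $\prod_g(q_g/4)$.

For $K=1$ this product is empty. For $K\ge2$, use $r_h+1\le(R+1)(3/2)^{h-1}$ and (S3) to get
$$\sum_g\log(4/q_g)\le2K\sum_{h\ge1}(r_h+2)2^{-h}\le2K(2R+3)\le C_0(K-1).\qquad∎$$

To finish, suppose $G$ has error at most $P/16$. The good nodes are disjoint cells. If a good node $v$ is not an internal node of $G$, then $G$ is constant on $v$ and errs there on mass at least $p_v/8$. Such nodes therefore have total mass at most $P/2$.

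The good nodes that are internal in $G$ thus have total mass at least $P/2$. By Lemma A.4 there are at least $(P/2)\,2^{KMk/2}$ of them. This proves Lemma 4.8. ∎

### A.4 Proof of Theorem 5.1 (Threshold Splits)

We establish analogues of (3), (4), (5) and Lemma 4.2. These are the only inputs to Lemmas 4.6 and 4.7.

**An influential threshold.** Fix a cell $v$. The thresholds of $T$ cut each coordinate into finitely many intervals, so Lemma 3.1 applies and gives a coordinate $i$ with $\mathrm{Inf}_i(f_v)\ge a_v/D$. Let $\theta$ be a median of $x_i$ in $v$. Let $I_-$ and $I_+$ be the influences of the queries $x_i<\theta$ and $x_i\le\theta$.

Let $P_-$ be the probability that $f(x)\ne f(x^{(i)})$ with both values of coordinate $i$ below $\theta$. Define $P_+$ in the same way for values above $\theta$. Then
$$\mathrm{Inf}_i(f_v)\le I_-+I_++P_-+P_+.$$
Put $\tau=\Pr[x_i<\theta\mid v]\le1/2$, and draw a third independent value of coordinate $i$. If the first two values give different labels, the third disagrees with one of them. Restricting to the event that the third value is at least $\theta$ gives
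$$(1-\tau)P_-\le2\tau\cdot I_-/2.$$
So $P_-\le I_-$, and likewise $P_+\le I_+$. Some query therefore has influence at least $a_v/(4D)$. This is (3) with $4D$ in place of $\Delta^*$.

**The potential.** Set $\gamma=1/(4D)$ and $\beta=\alpha\gamma/(192D)$. A leaf $\ell$ of $T$ is defined by at most $D$ conditions, each placing a coordinate in a half-line. Let $N(\ell,v)$ count the conditions that fail somewhere in $v$, and put
$$\Phi_b(v)=\sum_{\ell\in\mathcal L_b}u_\ell^{1-\gamma}\,e^{\gamma N(\ell,v)}.$$
Since $s^\gamma e^{\gamma D}\le(2e)^{1/4}<2$, we again have $y_b^{1-\gamma}\le\Phi_b(v)\le2y_b^{1-\gamma}$.

For a query $Q$ on coordinate $i$, let $\xi_\ell$ be the probability, given $x\in\ell\cap v$, that $x^{(i)}$ lies outside $\ell$ and on the other side of $Q$. Exchangeability gives $\mathrm{Inf}_Q(f_v)\le2\sum_{\ell\in\mathcal L_b}u_\ell\xi_\ell$, as in Lemma 4.2.

**One split.** Let $\nu_c=\mu(v_c\mid v)$, $\phi_c=\mu(v_c\mid\ell\cap v)$ and $n_c=N(\ell,v)-N(\ell,v_c)\ge0$. The term of $\ell$ is multiplied by
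$$W=\sum_c\nu_c^{\gamma-\beta}\,\phi_c^{1-\gamma}\,e^{-\gamma n_c}.$$
If some $\phi_c=1$, then $W\le1-(\gamma-\beta)(1-\nu_c)$ and $\xi_\ell\le1-\nu_c$, so (5) holds.

Otherwise $\ell$ meets both children. Suppose that changing coordinate $i$ can move a point of $\ell\cap v_c$ into $v_{1-c}\setminus\ell$. Then some condition of $\ell$ on coordinate $i$ fails somewhere in $v_{1-c}$. Its half-line meets both sides of $Q$, so it contains one side entirely, and this must be side $c$. Hence $n_c\ge1$. It follows that
$$\xi_\ell\le\sum_{c:\,n_c\ge1}\phi_c.$$
Now use $e^{-\gamma n_c}\le(e^{-\gamma n_c})^{1-\gamma}$ and the AM–GM inequality with weights $1-\gamma$, $\gamma-\beta$ and $\beta$:
$$W\le\sum_c\big[(1-\gamma)\phi_ce^{-\gamma n_c}+(\gamma-\beta)\nu_c+\beta\big]\le1+\beta-(1-\gamma)(1-e^{-\gamma})\,\xi_\ell.$$
For $\gamma\le1/4$ we have $(1-\gamma)(1-e^{-\gamma})\ge\gamma/2$, so (5) holds in this case too.

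The proofs of Lemmas 4.6 and 4.7 now apply with $4D$ in place of $\Delta^*$. They give at most $(4/\epsilon)^{1/\beta}$ leaves, and $1/\beta=768D^2/\alpha$. ∎

## B Worked Examples

Both examples use a single block, which can be analyzed without gates. A greedy tree reads all parity variables before any selector variable. So every node at depth $Mk/2$ of its greedy extension has conditional error at least $1/4$. A greedy tree of error at most $1/16$ must split at least half of these nodes, and so has size at least $2^{Mk/2-1}$.

### B.1 Size Alone Does Not Control the Greedy Tree

Take a block of version (a) with $k=1$. Its tree has size $s=16M$, while every greedy tree of error at most $1/16$ has size at least $2^{s/32-1}$. This is the worst possible up to the constant in the exponent, since Algorithm 1 queries only the at most $s-1$ relevant variables.

### B.2 A Counterexample to Bound (1)

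Take a block of version (a) with $k=M$, and dilute it with one bit of probability $1/M$. The resulting tree has $D=9M$ and $\Delta\le10$. For $\epsilon=1/(16M)$, bound (1) is at most $49^{90M}$. By Lemma 4.9, however, Algorithm 1 returns a tree of size at least $2^{M^2/2-1}$. So (1) fails for large $M$.

The same failure occurs under the uniform distribution. Use a block of version (b) and dilute it with a conjunction of $\log M$ fair bits. Then $D=O(M)$ and $\Delta=O(1)$, and the lower bound is unchanged.

This example also bears on [BLT20a, Theorem 10], which states a learning time of $\mathrm{poly}(n,2^{\Delta^2/\epsilon})$ under the uniform distribution. For fixed $\epsilon$, that statement anticipates the uniform case of the first row of our table. As a bound on the size of the greedy tree, its exponent must be $\Delta^2/\epsilon^2$.
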